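# A McMillan degree theorem for the total delay of coupled differential-difference systems with incommensurate delays and exponential-polynomial kernels

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much delay is needed to realize a multivariable linear coupled differential-difference system (CDDS). The system may have finitely many point delays, commensurate or not, and distributed delays with piecewise exponential-polynomial kernels. When the number of delay lines, their lengths and the number of integrators are free, the infimum of the total line length equals the degree in $\mathsf e^{s}$ of the least common denominator of the minors of the transfer matrix. Point delays suffice to approach this value, and distributed delays with arbitrary kernels cannot go below it. We also prove that every causal polynomial matrix description with a monic determinant is realized by point delays whose sum is exactly the degree of that determinant. As a consequence, the infimum is attained when there are at most two rationally independent delays. With the help of distributed delays, it is then attained without increasing the spectral abscissa. Finally, we give a system with three independent delays for which no realization with point delays and piecewise exponential-polynomial kernels attains the infimum.

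## 1. Introduction

A coupled differential-difference system (CDDS) consists of a finite-dimensional system connected to delay lines. This form covers retarded and neutral equations as well as networks of lossless transmission lines. Its main attraction is that only the signals which are actually delayed have to be stored (Gu & Liu 2009; Gu 2010). The stored signals are the argument of any Liapunov-Krasovskii functional, including the one that Feng *et al.* (2017) use for the dissipativity analysis of a CDDS with two delays and general distributed kernels. Remark 4 of that paper reduces the stored state by factoring rank-deficient coefficient matrices. This raises the question of how far the stored state can be reduced by any method.

For ordinary differential equations the answer is the theorem of Kalman (1965): the least state dimension is the McMillan degree, that is, the degree of the least common denominator of the minors of the transfer matrix. For delay systems there are several partial answers.

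- Peet (2021) systematizes rank factorizations, and Lücken *et al.* (2015) reduce the number of distinct delays by time shifts. Both methods act on given equations.
- Realization theory over rings minimizes the number of integrators and treats delays as free coefficients (Sontag 1976; Rouchaleau & Sontag 1979). Exchanging these two roles gives the least number of lines when all lines have one common length; see also Eising (1978).
- With several prescribed lengths one meets the minimal realization problem for multidimensional systems, where the natural degree bounds cannot always be reached (Kung *et al.* 1977).
- Yamamoto (1988) constructs canonical realizations in function spaces, which are not presented as finite networks of delay lines.

To our knowledge, the least total line length of a multivariable system with incommensurate delays has not been determined. The usual route through a row-reduced denominator is closed, because row reduction amounts to an almost periodic factorization that need not exist (Böttcher *et al.* 2002).

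In this paper we solve the problem for systems whose kernels are piecewise solutions of $\boldsymbol f'=M\boldsymbol f$, the class which Feng *et al.* (2017) use for approximation. We allow the lines to be cut and reconnected, and we leave the number of integrators free. Theorem 1 shows that the infimum of the total delay is given by McMillan's formula in the variable $\mathsf e^{s}$, even when competing realizations may use arbitrary kernels. Theorem 2 extends the realization theorem of Rosenbrock (1970) and Fuhrmann (1976) to arbitrary real exponents, and yields an exact criterion for attainment with point delays. Theorem 3 verifies this criterion for two independent delays, and Section 5 shows that it can fail for three. Row reduction is replaced throughout by a tiling argument of the kind used for amenable groups (Ornstein & Weiss 1980; Elek 2003).

## Notation

Let $\mathcal K=\mathbb R(s)$, and let $\mathcal O\subset\mathcal K$ be the ring of proper rational functions. It is a discrete valuation ring whose maximal ideal is generated by $1/s$.

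Write $\zeta^t=\mathsf e^{ts}$. For $\Gamma\subseteq\mathbb R$, the sets $\mathcal O[\Gamma]$ and $\mathcal K[\Gamma]$ consist of the finite sums $\sum_{t\in\Gamma}c_t\zeta^t$ with coefficients in $\mathcal O$ and $\mathcal K$, respectively. Such a sum, viewed as a function of $s$, determines its coefficients. Its largest and smallest exponents are denoted by $\deg$ and $\operatorname{ord}$, and it is *monic* if its leading coefficient is $1$. The degree of a matrix is the largest degree of its entries. Put $\mathcal S=\mathcal O[\mathbb R_+]$ with $\mathbb R_+=[0,\infty)$, and $\operatorname{coker}P=\mathcal S^d/P\mathcal S^d$.

The ring $\mathcal L$ consists of the formal series $\sum c_t\zeta^t$, $c_t\in\mathcal O$, with finitely many exponents above any bound. Monic elements are invertible in $\mathcal L$, and we identify fractions with their expansions. The maps $\pi_+$ and $\pi_-$ keep the nonnegative and the negative exponents. In particular, $f=a\pi_+(a^{-1}f)+a\pi_-(a^{-1}f)$ is division with remainder by a monic $a\in\mathcal S$.

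The minors of all orders of a matrix $H$ are written $H_I$, including $H_\emptyset=1$. A *step function* is constant on each of finitely many intervals $[a,b)$ covering its domain.

## 2. Preliminaries and Problem Formulations

Consider the CDDS

$$
\begin{bmatrix}\dot{\boldsymbol x}(t)\\ \boldsymbol y(t)\\ \boldsymbol z(t)\end{bmatrix}
=\begin{bmatrix}A_1\\A_2\\A_3\end{bmatrix}\boldsymbol x(t)
+\sum_{i=1}^{\nu}\int_{[0,\ell_i]}y_i(t-\tau)\,\boldsymbol\mu_i(\mathsf d\tau)
+\begin{bmatrix}D_1\\D_2\\D_3\end{bmatrix}\boldsymbol w(t),
\tag{1}
$$

where $\boldsymbol x\in\mathbb R^n$, $\boldsymbol y\in\mathbb R^\nu$, $\boldsymbol z\in\mathbb R^m$, $\boldsymbol w\in\mathbb R^q$ and $n,\nu\ge0$. The $i$-th line has length $\ell_i>0$. Each $\boldsymbol\mu_i$ is a finite real vector measure, and its components in the equation for $\boldsymbol y$ have no atom at $0$.

**Definition 1.** The *total delay* of (1) is $L=\sum_i\ell_i$. The system is *pointwise* if each $\boldsymbol\mu_i$ is concentrated at $\ell_i$. It is *elementary* if each $\boldsymbol\mu_i$ is a finite sum of atoms and of exponential-polynomial densities on subintervals. An elementary system has *$k$ independent delays* if its lengths, atom positions and subinterval endpoints span a $k$-dimensional space over $\mathbb Q$.

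**Remark 1.** The model of Feng *et al.* (2017), with kernels satisfying their condition (3), is elementary with at most two independent delays. Their output terms $\dot{\boldsymbol y}(t-r_i)$ are included by adding lines for $\dot{\boldsymbol y}$, which obeys the differentiated difference equation.

Let $\mathbf{Col}(M_1,M_2,M_3)(s)$ have the columns $\int\mathsf e^{-s\tau}\boldsymbol\mu_i(\mathsf d\tau)$. The transfer matrix of (1) is $H=D_3+\mathbf C\Delta^{-1}\mathbf B$, where

$$
\Delta(s)=\begin{bmatrix}sI-A_1&-M_1(s)\\-A_2&I-M_2(s)\end{bmatrix},\qquad
\mathbf B=\begin{bmatrix}D_1\\D_2\end{bmatrix},\qquad
\mathbf C(s)=\begin{bmatrix}A_3&M_3(s)\end{bmatrix}.
\tag{2}
$$

We call (1) a *realization* of $H$. Letting $s\to+\infty$ shows that $\det\Delta\not\equiv0$. Its zeros are the characteristic roots.

By the Schur complement formula, $\det\Delta\cdot H_I$ is a minor of $\left[\begin{smallmatrix}\Delta&\mathbf B\\-\mathbf C&D_3\end{smallmatrix}\right]$ containing $\Delta$. Multiplying the column of each line by $\zeta^{\ell_i}$, we see that the functions

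$$
F_I:=\zeta^{L}\det\Delta\cdot H_I
\quad\text{are entire, with}\quad
|F_I(s)|\le c\,(1+|s|)^n\,\mathsf e^{L\max(\operatorname{Re}s,0)}.
\tag{3}
$$

If (1) is elementary, then in addition $F_I\in\mathcal K[\mathbb R_+]$ and $\deg F_I\le L$.

Our problem is to minimize $L$ over all realizations of a given $H$. We first put elementary systems in algebraic form.

**Lemma 1.** *The transfer matrix of an elementary system with total delay $L$ can be written as*

$$
H=D+C(Z-A)^{-1}B,\qquad Z=\mathsf{Diag}_i(\zeta^{\ell_i}),\qquad \sum_i\ell_i=L,
\tag{4}
$$

*where $A,B,C,D$ are matrices over $\mathcal O$ and the new lengths $\ell_i>0$ lie in the group generated by the original delays. Conversely, (4) is the transfer matrix of a pointwise system with the lengths $\ell_i$.*

*Proof.* Cut the lines at all atoms and subinterval endpoints. If $\boldsymbol f'=M\boldsymbol f$, then

$$
\int_a^b\boldsymbol f(\tau)\mathsf e^{-s\tau}\mathsf d\tau=(sI-M)^{-1}\big(\boldsymbol f(a)\zeta^{-a}-\boldsymbol f(b)\zeta^{-b}\big).
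$$

The resulting delay-free loop in $\boldsymbol y$ is strictly proper, so it can be solved over $\mathcal O$. If $\boldsymbol\eta$ collects the outputs of the pieces, we obtain $Z\boldsymbol\eta=A\boldsymbol\eta+B\boldsymbol w$ and $\boldsymbol z=C\boldsymbol\eta+D\boldsymbol w$. For the converse, take a state space realization of the proper rational matrix $\left[\begin{smallmatrix}A&B\\C&D\end{smallmatrix}\right]$. □

**Lemma 2.** *Let $G\subset\mathbb R$ be a nonzero finitely generated group, and let the entries of $H$ be fractions of elements of $\mathcal K[G]$. There is a unique monic $p\in\mathcal K[\mathbb R_+]$ such that, for every fraction $a$ of elements of $\mathcal K[\mathbb R]$,*

$$
aH_I\in\mathcal K[\mathbb R_+]\ \text{ for all } I\quad\Longleftrightarrow\quad a\in p\,\mathcal K[\mathbb R_+].
\tag{5}
$$

*The elements $p_I:=pH_I$ lie in $\mathcal K[G]$, and one of them has order $0$. For every $\varepsilon>0$ there are $b_I\in\mathcal K[G]$ such that $\sum b_Ip_I$ is nonzero and has all its exponents in $[0,\varepsilon]$.*

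*Proof.* Since $G\cong\mathbb Z^k$, the ring $\mathcal K[G]$ is a Laurent polynomial ring and has unique factorization. Let $p$ be the least common denominator of the $H_I$ in this ring. Normalize it by a unit so that it is monic and $\min_I\operatorname{ord}p_I=0$. The implication from right to left in (5) is then clear.

Conversely, the left side gives $a=aH_\emptyset\in\mathcal K[\mathbb R]$. Write $a=\sum_c\zeta^ca_c$ with $a_c\in\mathcal K[G]$ and with the $c$ in distinct cosets of $G$. Comparing cosets in $ap_I=p\cdot aH_I$ gives $a_cH_I\in\mathcal K[G]$. Hence $a=pb$ with $b\in\mathcal K[\mathbb R]$. Since $bp_I\in\mathcal K[\mathbb R_+]$ for a $p_I$ of order $0$, we have $b\in\mathcal K[\mathbb R_+]$. Uniqueness follows from (5).

The $p_I$ have no common factor, so the quotient of $\mathcal K[G]$ by the ideal $\mathcal J$ that they generate is zero or has Krull dimension at most $k-2$. By the growth of the Hilbert function, the $(2N+1)^k$ monomials with exponents in a lattice cube of radius $N$ span a space of dimension $O(N^{k-2})$ modulo $\mathcal J$. As real numbers, these exponents lie in an interval of length $O(N)$. Some interval of length $\varepsilon$ therefore contains at least $c_\varepsilon N^{k-1}$ of them, with $c_\varepsilon>0$. For large $N$, a nontrivial combination of the corresponding monomials lies in $\mathcal J$. Multiplication by a monomial moves its exponents into $[0,\varepsilon]$. □

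**Definition 2.** We call $p$ the *pole polynomial* of $H$, and $\delta(H):=\deg p$ its *delay degree*.

Given a basis of $G$, the delay degree is obtained from a greatest common divisor computation for multivariate polynomials.

## 3. Mathematical preliminaries

We first describe delay lines in terms of modules. A *band* in an $\mathcal S$-module $X$ is a pair $(f,\ell)$ with $f\in X$ and $\ell>0$. Its length is $\ell$, and its *members* are the elements $\zeta^tf$ with $0\le t<\ell$. A finite family of bands *spans* $X$ if its members span $X$ over $\mathcal O$. It is a *band basis* if they form an $\mathcal O$-basis.

Cutting $(f,\ell)$ into $(f,a)$ and $(\zeta^af,\ell-a)$ changes neither the members nor the total length. Suppose that the bands $(f_i,\ell_i)$ span $X$. Express each $\zeta^{\ell_i}f_i$ through finitely many members, and cut at those members. The new family satisfies

$$
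\zeta^{\ell_i}f_i=\sum_jA_{ji}f_j,\qquad A_{ji}\in\mathcal O,
\tag{6}
$$

and this form of relation survives further cutting.

**Lemma 3.** *Let $H\in\mathcal L^{m\times q}$ satisfy $\deg H\le0$. Let $c:X\to\mathcal L^m/\mathcal S^m$ be an $\mathcal S$-linear map whose image contains the classes of the columns of $H$. If $X$ is spanned by bands of total length $L$, then $H$ has a pointwise realization with total delay $L$.*

*Proof.* Represent $c(f_i)$ by a series $Y_i$ with negative exponents, and let $Y$ have the columns $Y_i$. After finitely many cuts, (6) holds, chosen preimages of the columns of $H$ are $\mathcal O$-combinations of the $f_i$, and $Y_i$ has no exponent in $(-\ell_i,0)$. Then $\pi_-H=YB$ for some $B$ over $\mathcal O$, and $\pi_-(YZ)=YA$. The matrices $C:=\pi_+(YZ)$ and $D:=\pi_+H$ have entries in $\mathcal O$. Thus $Y(Z-A)=C$, which gives (4). □

The next lemma shows that a free response is determined by initial segments of the outputs whose lengths add up to the delay degree.

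**Lemma 4.** *Let $H$ be of the form (4). There are $\delta_1,\dots,\delta_m\ge0$ with sum $\delta(H)$ such that the following holds. If $f\in\mathcal S^q$ and, for each $i$, the series $(Hf)_i$ has no exponent in $[-\delta_i,0)$, then $\pi_-(Hf)=0$.*

*Proof.* Let $p^{(i)}$ be the pole polynomial of the first $i$ rows of $H$, with $p^{(0)}=1$. By (5), $a_i:=p^{(i)}/p^{(i-1)}$ lies in $\mathcal K[\mathbb R_+]$. Put $\delta_i=\deg a_i$.

Assume inductively that $(Hf)_1,\dots,(Hf)_{i-1}\in\mathcal S$. Let $M$ be a minor of the first $i-1$ rows, and border it with row $i$ and the column $Hf$. By linearity in the last column, the bordered determinant is an $\mathcal S$-combination of minors of the first $i$ rows. Expansion along that column shows that it differs from $M\cdot(Hf)_i$ by another such combination. Hence $p^{(i)}(Hf)_iM\in\mathcal K[\mathbb R_+]$ for every $M$, and (5) gives $a_i(Hf)_i\in\mathcal K[\mathbb R_+]$.

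It follows that $a_i\,\pi_-(Hf)_i\in\mathcal K[\mathbb R_+]$. If $\pi_-(Hf)_i$ were nonzero, its degree would thus lie in $[-\delta_i,0)$, contrary to the hypothesis. □

### 3.1. A tiling lemma and a cancellation lemma

A *window* is a tuple $\Omega=(\Omega_1,\dots,\Omega_d)$ of finite unions of bounded intervals $[a,b)$. Its length $|\Omega|$ is the sum of their measures. Its *monomials* are the vectors $\zeta^te_i$ with $t\in\Omega_i$, and $\mathcal O[\Omega]$ is their $\mathcal O$-span.

An $\mathcal O$-linear map $R:\mathcal O[\Omega]\to\mathcal O[\Omega']$ is a *step map* if each function $t\mapsto\zeta^{-t}R(\zeta^te_i)$ is a step function. Sums and compositions of step maps are step maps. So is multiplication by a matrix over $\mathcal L$ followed by truncation to a window.

The following is a version of Rokhlin's lemma, proved by a standard random ordering.

**Lemma 5.** *Let $R:\mathcal O[\Omega]\to\mathcal O[\Omega']$ be a step map, let $\mathcal W=[a,b)$ contain the exponents of both windows, and let $\varepsilon>0$. There is a labelling $\theta:\mathcal W\to\mathbb R$ such that $\theta(t)-t$ is a step function, and a subwindow $\Omega^\circ\subseteq\Omega$ with $|\Omega|-|\Omega^\circ|\le\varepsilon$, with the following property. Each monomial of $\Omega^\circ$ is mapped by $R$ to a combination of monomials whose exponents have the same label as its own.*

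*Proof.* The map $R$ changes exponents only by elements of a finite set $E\ni0$. Let $\Phi$ be a cube in the lattice generated by $E$, and put

$$
\Phi_+=\bigcup_{e\in E}(\Phi+e),\qquad \Phi_-=\bigcap_{e\in E}(\Phi+e).
$$

The ratio $\rho=\#\Phi_-/\#\Phi_+$ tends to $1$ as the cube grows. Choose $\Phi$ so that $(1-\rho)|\Omega|\le\varepsilon$.

Cover $\mathcal W+\Phi_+$ by finitely many disjoint half-open cells, each shorter than the smallest gap in $\Phi_+$, and order the cells uniformly at random. Let $\theta(t)$ be the point of $t+\Phi$ that lies in the earliest cell. Call $t$ good if the earliest point of $t+\Phi_+$ lies in $t+\Phi_-$. For good $t$ we have $\theta(t+e)=\theta(t)$ whenever $e\in E$ and $t+e\in\mathcal W$.

Let $\Omega^\circ$ consist of the monomials with good exponents. Each $t$ is good with probability $\rho$, so the expected length of $\Omega^\circ$ is $\rho|\Omega|$. Some ordering achieves at least this value. □

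Each label $\vartheta$ is carried by finitely many monomials, all of the form $\zeta^{\vartheta-g}e_i$ with $g\in\Phi$. Thus the restriction of $R$ to $\Omega^\circ$, or to any subwindow of it, is a direct sum of finite matrices $R_\vartheta$. If rows and columns are indexed by the pairs $(i,g)$, then the index sets and $R_\vartheta$ are step functions of $\vartheta$. Consequently, *selecting monomials in every block by a fixed rule defines a window, whose length is the integral over $\vartheta$ of the number selected.*

Lemma 5 loses a length $\varepsilon$. In the next lemma this loss is absorbed by a short band that is set aside in advance.

**Lemma 6.** *Let $R:\mathcal O[\Omega^1]\to\mathcal O[\Omega^0]$ and $Q:\mathcal O[\Omega^0]\to\mathcal O[\Omega^1]$ be step maps with $QR=I$ and $\ker Q\ne0$. Then there are a window $\Omega^2$ with $|\Omega^2|=|\Omega^0|-|\Omega^1|$ and a step map which takes $\mathcal O[\Omega^2]$ bijectively onto $\ker Q$.*

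*Proof.* The map $\Pi=I-RQ$ is a nonzero projection onto $\ker Q$. One of its matrix entries is a unit of $\mathcal O$, since otherwise $\Pi=\Pi^N$ would be divisible by $s^{-N}$ for every $N$. So some $f=\Pi(\zeta^ae_i)$ has a unit coefficient $c$ at a monomial $\zeta^be_j$.

Choose $\eta>0$ smaller than the gaps between the exponents of $f$, and so small that $\Pi(\zeta^{a+t}e_i)=\zeta^tf$ for $0\le t<\eta$. Define $R_0\zeta^t=\zeta^tf$ on the window $[0,\eta)$. Let $Q_0g$ be the truncation of $c^{-1}\zeta^{-b}(\Pi g)_j$ to $[0,\eta)$. Then $Q_0R_0=I$, $QR_0=0$ and $Q_0R=0$. On the enlarged window $\widehat\Omega=(\Omega^1,[0,\eta))$, the step maps $\widehat R=[R\ \ R_0]$ and $\widehat Q=\mathbf{Col}(Q,Q_0)$ therefore satisfy

$$
\widehat Q\widehat R=I,\qquad \ker Q=\ker\widehat Q\oplus\operatorname{im}R_0 .
\tag{7}
$$

Apply Lemma 5 to $\widehat R$ with $\varepsilon=\eta$. Shrink $\Omega^\circ$ so that $\partial=\widehat\Omega\setminus\Omega^\circ$ has length exactly $\eta$. Then $|\Omega^\circ|=|\Omega^1|$.

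Each block $\widehat R_\vartheta$ is left invertible, so it has full column rank modulo $1/s$. Since $\mathcal O$ is local, its columns can be completed to a basis of the target of the block by adding monomials. The added monomials form a window $\Omega^2\subseteq\Omega^0$ with

$$
\mathcal O[\Omega^0]=\widehat R\,\mathcal O[\Omega^\circ]\oplus\mathcal O[\Omega^2],\qquad |\Omega^2|=|\Omega^0|-|\Omega^1|.
\tag{8}
$$

On the other hand, (7) gives

$$
\mathcal O[\Omega^0]=\widehat R\,\mathcal O[\Omega^\circ]\oplus\widehat R\,\mathcal O[\partial]\oplus\ker\widehat Q .
$$

Let $\sigma$ be the step map that vanishes on $\mathcal O[\Omega^\circ]$ and lays the intervals of $\partial$ end to end on $[0,\eta)$. Put

$$
J=I-\widehat R\widehat Q+R_0\,\sigma\,\widehat Q .
$$

This step map kills the first of the three summands, takes the second bijectively onto $\operatorname{im}R_0$, and fixes the third. By (7) and (8), its restriction to $\mathcal O[\Omega^2]$ is a bijection onto $\ker Q$. □

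### 3.2. Band bases after adding delay

**Lemma 7.** *Let $P\in\mathcal S^{d\times d}$ have a monic determinant of degree $\lambda$. For some $T>0$, the module $\operatorname{coker}(\zeta^TP)$ has a band basis of total length $dT+\lambda$.*

*Proof.* Call a matrix over $\mathcal S$ with monic determinant *good* if its cokernel has a band basis whose total length is the degree of the determinant. In a short exact sequence, a band basis of the submodule and a lift of a band basis of the quotient together form a band basis. Hence triangular matrices with powers of $\zeta$ on the diagonal are good. Products of good matrices are good, by the sequence

$$
0\to\operatorname{coker}P_2\xrightarrow{\;P_1\;}\operatorname{coker}(P_1P_2)\to\operatorname{coker}P_1\to0 .
$$

By division with remainder, a matrix $\zeta^t(I+N)$ over $\mathcal S$ with $\deg N<0$ is also good.

The ring $\mathcal L$ is Euclidean for the valuation of the leading coefficient, by the usual argument for Novikov rings (Farber 2004). To divide $a$ by $b\neq0$, cancel the leading term of the remainder as long as its coefficient is divisible by the leading coefficient of $b$. All exponents that occur lie in the support of $a$ plus the monoid generated by the exponents of $\zeta^{-\deg b}b$. This set has finitely many elements above any bound. So the process either stops at a remainder of smaller valuation or gives remainder zero.

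Since $\mathcal L$ is Euclidean, every matrix of determinant one over $\mathcal L$ is a product of transvections. Therefore

$$
P=E_1\cdots E_r\,\mathsf{Diag}(\det P,I),\qquad E_l=I+a_le_{i_l}e_{j_l}^\top,\quad i_l\ne j_l,\quad a_l\in\mathcal L .
$$

Truncate the $a_l$ to finite sums, obtaining matrices $E_l'$. If the truncation is low enough, then $(E_1'\cdots E_r')^{-1}E_1\cdots E_r-I$ has negative degree. Consequently

$$
(E_1'\cdots E_r')^{-1}P\,\mathsf{Diag}(\zeta^{-\lambda},I)=I+N,\qquad \deg N<0,
$$

and the entries of $N$ are finite sums. For large $t$, every factor in

$$
\zeta^{(r+1)t}P=(\zeta^tE_1')\cdots(\zeta^tE_r')\cdot\zeta^t(I+N)\cdot\mathsf{Diag}(\zeta^\lambda,I)
$$

is a good matrix over $\mathcal S$. Take $T=(r+1)t$. □

## 4. Main results on the least total delay

**Theorem 1.** *Let $H$ be the transfer matrix of an elementary CDDS with any number of independent delays.*

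1. *Every realization (1) of $H$, with arbitrary measures $\boldsymbol\mu_i$, has total delay at least $\delta(H)$.*
2. *For every $\varepsilon>0$, $H$ has a pointwise realization with total delay at most $\delta(H)+\varepsilon$.*

*Proof.* (1) Suppose that a realization has total delay $L<\delta(H)$, and put $\varepsilon=(\delta(H)-L)/3$. Take $a=\sum b_Ip_I$ from Lemma 2. After multiplication by a polynomial in $s$, we may assume that the $b_I$ are entire. With $F_I$ from (3), the function

$$
\Psi:=\zeta^{\varepsilon}\sum_Ib_IF_I=\zeta^\varepsilon\,\frac{aF_\emptyset}{p}
$$

is nonzero, entire, of exponential type, and polynomially bounded on the imaginary axis.

As $s\to+\infty$ along the real axis, $|\Psi(s)|$ is at most a power of $s$ times $\mathsf e^{(2\varepsilon+L-\delta(H))s}=\mathsf e^{-\varepsilon s}$. For $s\to-\infty$, choose $I$ with $\operatorname{ord}p_I=0$ and write $\Psi=\zeta^\varepsilon aF_I/p_I$. This bounds $|\Psi(s)|$ by a power of $|s|$ times $\mathsf e^{-\varepsilon|s|}$.

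By the Phragmén-Lindelöf principle in the four quadrants, $\Psi$ is polynomially bounded in the plane. It is thus a polynomial that tends to zero on the real axis, so $\Psi=0$. This is a contradiction.

(2) Write $H$ in the form (4), and let $X=(H\mathcal S^q+\mathcal S^m)/\mathcal S^m$. The monic element $\det(Z-A)$ annihilates $X$. If $T$ is its degree, division with remainder shows that $f\mapsto Hf$ maps $\mathcal O[\Omega]$ onto $X$, where $\Omega$ consists of $q$ copies of $[0,T)$.

Let $\Omega'=([-\delta_1,0),\dots,[-\delta_m,0))$ with the $\delta_i$ of Lemma 4, and let $Rf$ be the truncation of $Hf$ to $\Omega'$. Then $R$ is a step map, $|\Omega'|=\delta(H)$, and $Rf=0$ exactly when $Hf$ vanishes in $X$.

Apply Lemma 5 to $R$. In each block, select linearly independent columns that span the same $\mathcal O$-module as all the columns. This is possible because $\mathcal O$ is a valuation ring: dividing a linear relation by a coefficient of least valuation expresses one column through the others. The number selected is at most the number of rows of the block. Integrating over the labels shows that the selected monomials form a window of length at most $|\Omega'|$.

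Adding $\Omega\setminus\Omega^\circ$ gives a window $\Omega^*$ with

$$
|\Omega^*|\le\delta(H)+\varepsilon,\qquad R\,\mathcal O[\Omega^*]=R\,\mathcal O[\Omega].
$$

Thus $\mathcal O[\Omega^*]$ maps onto $X$. Each interval $[a,b)$ in $\Omega_j^*$ defines the band $(\zeta^aHe_j,\,b-a)$, and these bands span $X$. Lemma 3, applied to the inclusion $X\subseteq\mathcal L^m/\mathcal S^m$, completes the proof. □

**Remark 2.** Part 1 covers all $\mathbb L^2$ kernels and all line lengths. Hence general distributed delays cannot lower the infimum for an elementary system.

The next theorem has no loss $\varepsilon$. It also needs no reducedness assumption and no bound on the number of independent exponents.

**Theorem 2.** *Let $P,U,V,W$ be matrices over $\mathcal S$, where $P$ is square with a monic determinant. Suppose that*

$$
H=W+VP^{-1}U
\tag{9}
$$

*is causal, that is, $\deg H\le0$. Then $H$ has a pointwise realization whose total delay is exactly $\deg\det P$.*

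*Proof.* Let $P$ be $d\times d$ and put $\lambda=\deg\det P$. If $\lambda=0$, then $H$ is a matrix over $\mathcal O$ and needs no lines. Assume $\lambda>0$, so that $\operatorname{coker}P\ne0$. The map $f\mapsto VP^{-1}f$ from $\operatorname{coker}P$ to $\mathcal L^m/\mathcal S^m$ satisfies the hypothesis of Lemma 3. It therefore suffices to find a band basis of $\operatorname{coker}P$ of total length $\lambda$.

Take a band basis $(f_i,\ell_i)$ of $\operatorname{coker}(\zeta^TP)$ from Lemma 7, cut so that (6) holds. Let the columns of a matrix $F$ over $\mathcal S$ represent the $f_i$. Let $\Omega^0=([0,\ell_i))_i$, and let $\Omega^1$ consist of $d$ copies of $[0,T)$. Then $|\Omega^0|-|\Omega^1|=\lambda$, and $F$ induces a bijection from $\mathcal O[\Omega^0]$ onto $\operatorname{coker}(\zeta^TP)$.

Modulo $\zeta^TP\mathcal S^d$ we have $F(Z-A)\equiv0$, and we can choose $M$ over $\mathcal S$ with $FM\equiv P$. For $f\in\mathcal O[\Omega^1]$ define

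$$
Rf=Mf-(Z-A)\pi_+\big((Z-A)^{-1}Mf\big)=(Z-A)\pi_-\big((Z-A)^{-1}Mf\big).
$$

The first expression has nonnegative exponents, and the $i$-th entry of the second has degree below $\ell_i$. So $R$ is a step map into $\mathcal O[\Omega^0]$, and

$$
FRf\in Pf+\zeta^TP\mathcal S^d .
\tag{10}
$$

Let $Qg$ be the truncation of $P^{-1}Fg$ to $\Omega^1$. By (10), $QR=I$.

Also by (10), $\operatorname{im}R$ corresponds under $F$ to $P\mathcal S^d/\zeta^TP\mathcal S^d$. Hence $\operatorname{im}R$ is the kernel of the surjection $\mathcal O[\Omega^0]\to\operatorname{coker}P$ induced by $F$. This surjection therefore takes the complement $\ker Q$ bijectively onto $\operatorname{coker}P$.

Lemma 6 gives a bijective step map $J:\mathcal O[\Omega^2]\to\ker Q$ with $|\Omega^2|=\lambda$. Divide $\Omega^2$ into intervals on which $\zeta^{-t}J(\zeta^te_i)$ is constant. Their images under $FJ$ are bands, and they form the required basis. □

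**Corollary 1.** *Let $H$ be the transfer matrix of an elementary CDDS, with pole polynomial $p$. Then $H$ has an elementary realization with total delay $\delta(H)$ if and only if it has a description (9) with $\det P=p$. The realization can then be taken pointwise.*

*Proof.* Sufficiency is Theorem 2. Conversely, Lemma 1 gives (4) with $L=\delta(H)$. The element $\det(Z-A)$ is monic of degree $\delta(H)$ and clears the denominators of all minors of $H$. By (5) it equals $p$. □

To verify this criterion we use reflexive modules, as Rouchaleau & Sontag (1979) did for the number of integrators. We need three standard facts about finitely generated modules (Bruns & Herzog 1993; Lam 2006).

- Over a Cohen-Macaulay local ring of dimension at most two, a nonzero dual module has depth equal to the dimension of the ring.
- Over a regular local ring, the depth and the projective dimension of a nonzero module add up to the dimension of the ring (Auslander-Buchsbaum).
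- Projective modules over a polynomial ring with coefficients in a principal ideal domain are free (Quillen-Suslin).

**Theorem 3.** *The transfer matrix $H$ of an elementary CDDS has a pointwise realization with total delay exactly $\delta(H)$ in each of the following cases:*

1. *the system has at most two independent delays;*
2. *the system has at most three independent delays, $n=0$, and its measures consist of atoms only.*

*Proof.* Consider case 1. Write $H$ in the form (4), with lengths in a group $G$ of rank $k$. We may assume $\delta(H)>0$, since otherwise $H$ is a matrix over $\mathcal O$.

The lengths and the positive exponents of the $p_I$ form a finite subset of the open half-space of $G\otimes\mathbb R$ on which the real value is positive. This subset lies in a simplicial cone with rational edges in the same half-space. Scaling the generators of that cone gives rationally independent $h_1,\dots,h_k>0$ such that all these numbers are nonnegative integer combinations of the $h_i$. The polynomial ring

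$$
\mathcal S_0=\mathcal O[\zeta^{h_1},\dots,\zeta^{h_k}]\subset\mathcal S
$$

is a regular unique factorization domain of dimension at most three.

Let $p_0$ be the least common denominator of the $H_I$ in $\mathcal S_0$. It divides $\det(Z-A)$, so it can be taken monic. By (5), $p$ divides $p_0$. By the choice of the $h_i$, $p_0$ divides $p$ in $\mathcal K[\zeta^{h_1},\dots,\zeta^{h_k}]$. Hence $p_0=p$.

The ring $\overline{\mathcal S}=\mathcal S_0/(p)$ is Cohen-Macaulay of dimension at most two. Let $X_0\subseteq\overline{\mathcal S}^{\,m}$ be generated by the columns of $pH$, so that $X_0\cong(H\mathcal S_0^q+\mathcal S_0^m)/\mathcal S_0^m$. Let $X_1$ be its double dual over $\overline{\mathcal S}$. By the first two facts, $X_1$ has projective dimension at most one over $\mathcal S_0$. It is a torsion module, so the third fact gives $X_1\cong\mathcal S_0^d/P\mathcal S_0^d$ with $P$ square.

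Localize at a prime of height one of $\mathcal S_0$. There $\overline{\mathcal S}$ becomes a proper quotient of a discrete valuation ring, over which every finitely generated module is reflexive. The multiplicity of the prime in $\det P$ is therefore the length of the localization of $X_0$. By the Smith-McMillan form, this length is the multiplicity of the prime in $p$. After scaling a row of $P$ by a unit, we have $\det P=p$.

The inclusion of $X_0$ factors as $X_0\to X_1\to\overline{\mathcal S}^{\,m}$. Lifting these maps gives matrices $U$ and $N$ over $\mathcal S_0$ with $NU\equiv pH$ and $NP\equiv0$ modulo $p$. Then $V=NP/p$ and $W=H-NU/p$ are matrices over $\mathcal S_0$, and (9) holds. Corollary 1 now applies.

In case 2 the matrices in (4) are real. The same argument applies to $\mathcal S_0=\mathbb R[\zeta^{h_1},\dots,\zeta^{h_k}]$, which again has dimension at most three. □

A realization with least total delay may still contain unstable hidden modes. Distributed delays can move them without lengthening any line.

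**Corollary 2.** *Suppose that an elementary CDDS has no characteristic root in $\operatorname{Re}s>\alpha$, and that the criterion of Corollary 1 holds, as it does for at most two independent delays. Then its transfer matrix $H$ has an elementary realization with total delay $\delta(H)$ and no characteristic root in $\operatorname{Re}s>\alpha$.*

*Proof.* For any elementary realization, (3) and (5) give $F_\emptyset=pb$ with $b\in\mathcal K[\mathbb R_+]$ and $\deg b\le L-\delta(H)$. Applied to the given system, this shows that $p$ can vanish in the half-plane only at the finitely many poles of $b$. For a realization with $L=\delta(H)$ we have $b\in\mathcal K$. Such a realization therefore has finitely many roots in the half-plane. We remove them in turn.

Let $\lambda$ be one of these roots, and note that $H$ is holomorphic at $\lambda$. If both $\mathbf{Col}(\Delta,\mathbf C)$ and $[\Delta\ \ \mathbf B]$ had full rank at $\lambda$, their local one-sided inverses would show first that $\Delta^{-1}\mathbf B$, and then that $\Delta^{-1}$, is holomorphic there. So there is $v\neq0$, real if $\lambda$ is real, such that

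$$
\text{(a)}\ \ \Delta(\lambda)v=0,\ \ \mathbf C(\lambda)v=0
\qquad\text{or}\qquad
\text{(b)}\ \ v^\top\Delta(\lambda)=0,\ \ v^\top\mathbf B=0 .
$$

Choose $j$ with $v_j\ne0$, taking a longest line in the support of $v$ if that support contains a line. Normalize $v_j=1$, and put

$$
\Theta(s)=I+\frac{\beta}{s-\lambda}\,ve_j^\top ,
$$

adding the complex conjugate term if $\lambda$ is not real. Choose $\beta$ so that $\det\Theta$ equals $(s-\alpha)/(s-\lambda)$ in the real case and $(s-\alpha)^2/((s-\lambda)(s-\bar\lambda))$ otherwise. In case (a), replace $(\Delta,\mathbf C)$ by $(\Delta\Theta,\mathbf C\Theta)$. In case (b), replace $\Delta$ by $\Theta^\top\Delta$, noting that $\Theta^\top\mathbf B=\mathbf B$. This preserves $H$ and lowers the number of roots in the half-plane, counted with multiplicity.

It remains to check that the form (2) is preserved. By (a) or (b), the added terms are divided differences at $\lambda$ of entries of $\Delta$ and $\mathbf C$, together with their conjugates. The block $sI$ contributes constants, which change $A_1$ or $A_2$, or add an atom at $0$ to the equation for $\dot{\boldsymbol x}$. The transform of $\boldsymbol\mu_i$ contributes the piecewise exponential-polynomial density

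$$
\tau\mapsto-\int_{[\tau,\ell_i]}\mathsf e^{-\lambda(\xi-\tau)}\boldsymbol\mu_i(\mathsf d\xi),\qquad 0\le\tau\le\ell_i .
$$

In case (b) this density acts on line $i$. In case (a) it acts on line $j$, which is long enough by the choice of $j$. □

**Remark 3.** Dissipativity from the zero initial state depends only on $H$. For at most two independent delays, an elementary CDDS can thus be replaced by one of least total delay which satisfies the same input-output dissipation inequalities and the same bound on its characteristic roots.

## 5. Examples

### 5.1. New line lengths can be necessary

This example is of the type studied by Kung *et al.* (1977). Let $r_1,r_2>0$ have an irrational ratio, and let

$$
H=\frac{\zeta^{r_1}+\zeta^{r_2}}{\zeta^{r_1+r_2}-\tfrac12},\qquad\delta(H)=r_1+r_2 .
$$

The system $y(t)=w(t)+\frac12y(t-r_1-r_2)$, $z(t)=y(t-r_1)+y(t-r_2)$ attains $\delta(H)$.

A pointwise realization that attains $\delta(H)$ using only the lengths $r_1$ and $r_2$ would have one line of each. Comparing coefficients in (4) gives

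$$
A_{11}=A_{22}=0,\quad A_{12}A_{21}=\tfrac12,\quad C_1B_1=C_2B_2=1,\quad C_1A_{12}B_2+C_2A_{21}B_1=0 .
$$

Hence $(C_1A_{12}B_2)^2=-\frac12$, which is impossible in $\mathbb R(s)$.

### 5.2. The infimum need not be attained for three delays

The obstruction here is the Koszul matrix, familiar from realization theory over rings. Let $r_1>r_2>r_3>0$ be rationally independent, and put $\xi_i=\zeta^{r_i}-\mathsf e^{-r_i}$. Define

$$
H=\frac{K}{\xi_1},\qquad
K=\begin{bmatrix}0&-v_3&v_2\\v_3&0&-v_1\\-v_2&v_1&0\end{bmatrix},\qquad
v=\mathbf{Col}\Big(\frac1{s+1},\,\xi_2,\,\xi_3\Big).
$$

Three tapped lines of length $r_1$, together with first-order filters, give a stable elementary realization with three independent delays. Since $\det K=0$ and $\operatorname{adj}K=vv^\top$, the pole polynomial is $\xi_1^2$. By Theorem 1, the infimum of the total delay is $2r_1$. We show that no elementary realization attains it.

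Otherwise (4) holds with $\det(Z-A)=\xi_1^2$. Let $G$ be generated by the $r_i$ and the lengths in $Z$. Let $\mathcal R$ be the localization of $\mathcal O[G]$ at the kernel of the homomorphism $\sum c_t\zeta^t\mapsto\sum c_t(\infty)\mathsf e^{-t}$, and let $\mathfrak m$ be its maximal ideal. The ring $\mathcal R$ is regular. By the rational independence of the $r_i$, the elements $\xi_1,v_1,v_2,v_3$ are linearly independent in $\mathfrak m/\mathfrak m^2$.

Over $\mathcal R$, the matrix $Z-A$ is equivalent to $\mathsf{Diag}(I,P')$, where $P'$ has entries in $\mathfrak m$. Since $\xi_1^2\notin\mathfrak m^3$, the size of $P'$ is at most two.

Consider the Smith form of $P'$ over the discrete valuation ring $\mathcal R_{(\xi_1)}$. If its only nonunit factor were $\xi_1^2$, then $H$ would be the sum of a matrix over that ring and a matrix of rank one. Then $K=\xi_1H$ would have rank at most one modulo $\xi_1$, whereas its rank is two. So $P'$ is $2\times2$ and divisible by $\xi_1$, and $P'/\xi_1$ is invertible. Consequently,

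$$
K=C'B'\quad\text{over }\overline{\mathcal R}=\mathcal R/(\xi_1),
$$

where $C'$ is $3\times2$ and $B'$ is $2\times3$.

Taking adjugates gives $vv^\top=bc^\top$, where $b$ and $c$ list the signed maximal minors of $B'$ and $C'$. The regular local ring $\overline{\mathcal R}$ has unique factorization, and the $v_i$ are coprime in it. Hence $c$ is a unit multiple of $v$. The maximal minors of $C'$ are therefore linearly independent modulo the square of the maximal ideal. But if $C'$ has a unit entry, its maximal minors generate an ideal with two generators. If it has none, they all lie in the square of the maximal ideal. Both alternatives are contradictions.

## 6. Conclusion

For a CDDS with finitely many point delays and piecewise exponential-polynomial kernels, the infimum of the total delay over all realizations is the delay degree of its transfer matrix. An elementary realization attains it exactly when the transfer matrix has a polynomial matrix description whose determinant is the pole polynomial. Such a description always exists for two independent delays, where the bound on the characteristic roots can also be preserved. It can fail to exist for three.

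The constructions do not control the number of lines or integrators, so they do not by themselves reduce the size of a particular matrix inequality. Two questions remain open here. The first is whether nearly minimal realizations of a stable system can be kept stable for three or more independent delays. The second is to find the corresponding invariant when the given system itself has arbitrary $\mathbb L^2$ kernels.
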